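# How Many Scenarios Does an Exact Quantization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forcier, Gaubert and Leclère proved that the random cost of a stochastic linear problem can be replaced by finitely many scenarios without changing the expected cost-to-go function. We study the least number of such scenarios, for $q$ deterministic constraints defining a polytope in $n$ state and $m\geqslant 2$ recourse variables. For a polytope in general position, an explicit combination $\rho$ of its $h$-numbers governs the answer: $\rho+m$ scenarios suffice for every integrable cost, and some costs need $\rho/m$. If $m\geqslant3$, the standard Gaussian cost already needs $\rho/m$ scenarios for almost every polytope. For fixed $n$ and $m$, the worst case has order $q^{\min(m-1,\lfloor (n+m)/2\rfloor)}$. If moreover $m\geqslant3$ and $n\geqslant 2m-2$, it equals $(1+o(1))\,q^{m-1}/(m-1)!$, whereas the known quantization can have order $q^{(m-1)^2}$ scenarios. We also obtain exact finite scenario trees for multistage problems with deterministic bounded constraints and arbitrarily dependent integrable costs.

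## 1. Introduction

### 1.1 Stochastic linear programming with random cost

Consider the expected cost-to-go function

$$
V(x):=\mathbb E\begin{bmatrix}\min\limits_{y\in\mathbb R^m} & \mathbf c^\top y\\ \text{s.t.} & Ax+By\leqslant b\end{bmatrix},
$$

where $A\in\mathbb R^{q\times n}$, $B\in\mathbb R^{q\times m}$ and $b\in\mathbb R^q$ are deterministic and $\mathbf c$ is integrable. We write

$$
P:=\{(x,y)\mid Ax+By\leqslant b\},\qquad P_x:=\{y\mid (x,y)\in P\},\qquad \pi(x,y):=x .
$$

Throughout, $n\geqslant1$, $m\geqslant2$, $d:=n+m$, $q\geqslant d+1$, and $P$ is nonempty and bounded.

### 1.2 The size of an exact quantization

**Definition.** An *exact quantization* of $\mathbf c$ is a finitely supported cost $\check{\mathbf c}$ that gives the same function $V$ under the same constraints. Let $N(P,\mathbf c)$ be the least number of atoms of an exact quantization. Let $N(P)$ be its supremum over all integrable costs, and $N^*(n,m,q)$ the supremum of $N(P)$ over all $P$.

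Forcier, Gaubert and Leclère [9, 10] showed that exact quantizations exist. They form the common refinement $\mathcal R$ of the normal fans of the fibers $P_x$, and replace $-\mathbf c$ by its conditional mean on each cone. Every scenario adds a copy of the recourse problem to the deterministic equivalent, so we ask how many scenarios are really needed.

### 1.3 Main results

Let $(h_0,\dots,h_d)$ be the $h$-vector of a simple polytope $P$. Thus $h_j$ counts the vertices with exactly $j$ descending edges for a generic linear form. Set

$$
\rho(P):=\sum_{j=0}^{m-1}\binom{d-2-j}{n-1}h_j .
$$

*General position* is an open, generic condition on $(A,B,b)$, defined in Section 3. It implies that $P$ is simple.

**Theorem 1 (The $h$-vector governs the number of scenarios).** *If $P$ is in general position, then*

$$\rho(P)/m\;\leqslant\; N(P)\;\leqslant\; \rho(P)+m .$$

**Theorem 2 (Gaussian cost).** *Let $m\geqslant3$ and let $\mathbf c$ be standard Gaussian. For all data in general position outside a closed set of measure zero, $N(P,\mathbf c)\geqslant\rho(P)/m$.*

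**Theorem 3 (Worst case).**

1. *Every $P$ satisfies $N(P)\leqslant\binom{q-2}{m-1}+m$. For fixed $n$ and $m$,*
$$N^*(n,m,q)=\Theta\big(q^{\min(m-1,\lfloor d/2\rfloor)}\big).$$
2. *For fixed $m\geqslant3$ and $n\geqslant2m-2$,*
$$N^*(n,m,q)=(1+o(1))\,\frac{q^{m-1}}{(m-1)!}\qquad(q\to\infty).$$

**Example.** If $P$ is a simplex, every $h_j$ equals $1$ and $\rho(P)=\binom{q-2}{m-1}$. For $n=m-1\geqslant2$, a generic simplex has only $2m$ constraints, yet a Gaussian cost needs at least $\binom{2m-2}{m-1}/m$ scenarios.

### 1.4 Earlier and new results

The walls of $\mathcal R$ lie in hyperplanes spanned by rows of $B$. For fixed $m$, the quantization of [9, 10] therefore has $O(q^{(m-1)^2})$ atoms. Proposition 13 shows that this order is attained, and that no quantization by conditional means does better. The hardness results of [3, 11] concern running time rather than the number of scenarios. Approximate scenario generation has used moment matching [16], problem-based distances [12] and linear decompositions of recourse costs [17].

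Our upper bounds use Richter's theorem [18]. Counting parameters, and confining atoms to the zeros of a nonnegative function, are established lower bound methods in moment problems. See di Dio and Schmüdgen [7], and di Dio and Kummer [6], who use grids and Hilbert functions for polynomial moments.

The number $\binom{q-2}{m-1}$ also occurs as the dimension of a space of linear simplex splines in the work of Dahmen and Micchelli [4]. A piecewise constant analogue appears in [5]. The link between face volumes, flips and face rings goes back to McMullen, Lee and Timorin [13, 15, 21]. Analytic continuation of solid angles was studied by Aomoto [1], and algebraic independence was used to bound extended formulations in [8].

To our knowledge, the dimension formula for the fibers of a given polytope (Theorem 7), the Gaussian lower bound and the sharp worst-case bounds are new.

### 1.5 Contents

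Section 2 recasts quantization as a moment problem, and Section 3 computes its dimension. Sections 4 and 5 prove the Gaussian bound and the sharp constant. Section 6 treats multistage problems, and Section 7 gives the dual statement.

## 2. Reformulation as a moment problem

Let $\sigma_K(c):=\max_{y\in K}c^\top y$, and let $\mu$ be the law of $-\mathbf c$. Then $V(x)=-\int\sigma_{P_x}\,d\mu$ on $\pi(P)$.

Put $K(z):=\{y\mid By\leqslant z\}$, so that $P_x=K(b-Ax)$. Since $P$ is bounded, the rows $B_i$ of $B$ positively span $\mathbb R^m$, and every $K(z)$ is bounded. Define

$$
S(P):=\operatorname{span}\{\sigma_{P_x}\mid x\in\pi(P)\},\qquad S(B):=\operatorname{span}\{\sigma_{K(z)}\mid K(z)\neq\emptyset\}.
$$

Translating $K(z)$ shows that $S(B)$ contains the space $L$ of linear forms.

Two positive measures *match* on a space if they give the same integral to each of its functions. Our functions are positively homogeneous. Hence $\sum_{k\leqslant N}p_k\delta_{c_k}$ matches both $\sum_k\delta_{p_kc_k}$ and the uniform distribution on the points $Np_kc_k$. Finding an exact quantization thus amounts to finding a finitely supported positive measure, of any mass, that matches $\mu$ on $S(P)$.

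*Richter's theorem* ([18]; see [6, Theorem 2.2]) states that, on an $r$-dimensional space of integrable functions, every positive measure is matched by one with at most $r$ atoms. The atoms can be taken in any given set of full measure.

**Lemma 4.** *If $S(P)$ has finite dimension, then $\dim S(P)/m\leqslant N(P)\leqslant\dim(S(P)+L)$.*

*Proof.* The upper bound is Richter's theorem. For the lower bound, let the components of $\Phi:\mathbb R^m\to\mathbb R^r$ be a basis of $S(P)$. The convex cone generated by $\Phi(\mathbb R^m)$ spans $\mathbb R^r$, so it has interior points. Each point of this cone is the mean of $\Phi$ under some distribution. It therefore equals $\sum_{k\leqslant N(P)}\Phi(c_k)$ for some $c_k$. These sums form a piecewise linear image of $\mathbb R^{mN(P)}$, so $mN(P)\geqslant r$. ∎

## 3. The $h$-vector gives the dimension of the span of the fibers

In this section, $I$ denotes a set of $m-1$ rows and $J$ a set of $m+1$ rows. We begin with the following condition.

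* **(G1)** Any $m$ rows of $B$ are linearly independent.

Under (G1), each $J$ is the support of a vector $\lambda^J\in\ker B^\top$, unique up to scale. By Cramer's rule we may take $|\lambda^J_i|=|\det B_{J\setminus i}|$ for $i\in J$.

**Definition.** The data are in *general position* if they satisfy (G1) and:

* **(G2)** The sets $H_J:=\{x\mid (\lambda^J)^\top(b-Ax)=0\}$ are pairwise distinct hyperplanes.
* **(G3)** At most $d$ constraints are tight at any point of $P$.

If $B$ satisfies (G1), then (G2) and (G3) hold for generic $(A,b)$. Under (G3), $P$ is simple of dimension $d$. The sets of simultaneously tight constraints then form a simplicial complex $\Delta$, the boundary complex of the polar of $P$.

### 3.1 Edge lengths

Assume (G1). Define $w_I\in\mathbb R^m$ by $w_I^\top y=\det(B_I;y^\top)$, and put

$$
\omega_I(z):=\frac{\operatorname{length}\{y\in K(z)\mid B_Iy=z_I\}}{|w_I|},\qquad \omega:=(\omega_I)_I .
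$$

The empty set has length $0$.

**Lemma 5.** *For nonempty polytopes $K(z_k)$, the function $\sum_k\alpha_k\sigma_{K(z_k)}$ is linear if and only if $\sum_k\alpha_k\omega(z_k)=0$.*

*Proof.* The subdifferential of $\sigma_{K(z)}$ at $c$ is the face of $K(z)$ exposed by $c$. The vector $c$ is a nonnegative combination of the rows tight on this face. If the face is not a point, there are at most $m-1$ such rows, by (G1). So all kinks lie in the hyperplanes $w_I^\perp$, which are distinct.

Let $c$ lie on $w_I^\perp$ and on no other such hyperplane. The exposed face has length $|w_I|\omega_I(z)$ if $c\in\operatorname{cone}(B_I)$, and length $0$ otherwise. Hence the normal derivative of the combination jumps by $|w_I|\sum_k\alpha_k\omega_I(z_k)$ across $\operatorname{cone}(B_I)$, and has no other jumps. The combination is linear exactly when all these jumps vanish. ∎

For $\lambda\in\mathbb R^q$, put $v(\lambda):=\big(\prod_{i\in I}\lambda_i\big)_I$.

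**Lemma 6 (Wall crossing).** *The map $\omega$ is continuous, and linear on each region of the arrangement of hyperplanes $(\lambda^J)^\perp$. Let $z^0$ lie on exactly one hyperplane $(\lambda^J)^\perp$, and let $y^0$ solve $B_Jy^0=z^0_J$. If $y^0\notin K(z^0)$, then $\omega$ is linear near $z^0$. Otherwise, near $z^0$,*

$$
\omega(z)=(\text{a linear map of }z)+\frac{|(\lambda^J)^\top z|}{2\prod_{i\in J}\lambda_i^J}\;v(\lambda^J).
$$

*Proof.* Write the line $\{B_Iy=z_I\}$ as $y_I(z)+s\,w_I$, with $y_I$ linear. A row $j\notin I$ bounds $s$ by

$$s_j(z):=\frac{z_j-B_jy_I(z)}{B_jw_I},$$

from above if $B_jw_I>0$ and from below otherwise. Thus

$$\omega_I=\Big(\min_{\text{upper}}s_j-\max_{\text{lower}}s_j\Big)_+ .$$

For $\lambda=\lambda^{I\cup\{j,k\}}$ we have $\lambda_jB_jw_I+\lambda_kB_kw_I=0$ and $|B_jw_I|=|\lambda_k|$. Therefore

$$
\lambda^\top z=\lambda^\top(z-By_I(z))=\lambda_j(B_jw_I)(s_j-s_k),\qquad |s_j-s_k|=\frac{|\lambda^\top z|}{|\lambda_j\lambda_k|}.
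$$

Ties between the bounds thus occur only on the arrangement, which proves the first assertion. Moreover, $j$ and $k$ bound $s$ from opposite sides exactly when $\lambda_j\lambda_k>0$.

At $z^0$ there is no tie unless $I\subset J$. If $J=I\cup\{j,k\}$, the only tie is $s_j=s_k$, at the point $y^0$. If $y^0$ violates another constraint, this tie does not affect $\omega_I$ near $z^0$. If $y^0$ is feasible, all other constraints are strict at $y^0$. Then $\omega_I$ is a linear function plus $\frac12|s_j-s_k|$ for opposite sides, and minus $\frac12|s_j-s_k|$ for equal sides. In both cases the added term is $|\lambda^\top z|/(2\lambda_j\lambda_k)$, as claimed. ∎

The map $\omega$ vanishes near $z=-\mathbf 1$, where $K(z)$ is empty. Crossing the hyperplanes one at a time from there, we see that $\omega$ takes its values in the span of $v(\ker B^\top)$. The dimension of this span is at most that of the forms of degree $m-1$ on $\ker B^\top\cong\mathbb R^{q-m}$. By Lemma 5,

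$$
\dim S(B)\leqslant\binom{q-2}{m-1}+m. \tag{1}
$$

### 3.2 The dimension formula

**Theorem 7 (Span of the fibers).** *If $P$ is in general position, then $\dim(S(P)+L)=\rho(P)+m$.*

*Proof.* By Lemma 5, we must show that $W:=\operatorname{span}\{\omega(b-Ax)\mid x\in\mathbb R^n\}$ has dimension $\rho(P)$.

*Step 1: $W$ is spanned by the $v(\lambda^J)$ with $J\in\Delta$.* The map $x\mapsto\omega(b-Ax)$ vanishes outside $\pi(P)$. By (G2), we can reach any generic $x$ from there by crossing the $H_J$ one at a time. By Lemma 6, a crossing adds a multiple of $v(\lambda^J)$, and does so only if $J\in\Delta$. This gives one inclusion.

Conversely, a set $J\in\Delta$ defines a face of $P$ of dimension $n-1$. By (G1), $\pi$ is injective on this face, so its image has relative interior points in $H_J$. Choose one that lies on no other hyperplane. A second difference across $H_J$ at that point is a nonzero multiple of $v(\lambda^J)$.

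*Step 2: the face ring.* Let $\mathbb R[\Delta]$ be the quotient of $\mathbb R[u_1,\dots,u_q]$ by the monomials whose support is not in $\Delta$. This ring is Cohen–Macaulay of dimension $d$, with Hilbert series $\sum_jh_jt^j/(1-t)^d$ [20, Chapter II]. Let $R$ be its quotient by the $m$ linear forms $B^\top u$.

For $F\in\Delta$, put

$$\Lambda_F:=\{u\in\ker B^\top\mid\operatorname{supp}u\subset F\}.$$

The minimal primes of $R$ are the ideals $\mathfrak p_F=(u_j:j\notin F)$ of the spaces $\Lambda_F$, for $F$ a facet of $\Delta$. These spaces have dimension $d-m=n$. The $m$ forms are therefore a regular sequence. So $R$ is Cohen–Macaulay with Hilbert series $\sum_jh_jt^j/(1-t)^n$, and

$$\dim R_{m-1}=\rho(P).$$

Squarefree monomials span $R_{m-1}$. Indeed, suppose that $u_i^2$ divides a monomial of degree $m-1$ with support $G$. By (G1), some $y$ satisfies $B_iy=1$ and $B_jy=0$ for $j\in G\setminus i$. Replace one factor $u_i$ by $-\sum_{j\notin G}(B_jy)u_j$. This produces monomials with larger support, and we iterate.

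By Step 1, $\dim W$ is thus the rank of the evaluation map $f\mapsto(f(\lambda^J))_{J\in\Delta}$ on $R_{m-1}$.

*Step 3: evaluation is injective.* Let $f$ be in the kernel. We show by induction on $|F|\geqslant m+1$ that $f$ vanishes on $\Lambda_F$ for $F\in\Delta$. If $|F|=m+1$, then $\Lambda_F$ is the line through $\lambda^F$. If $|F|\geqslant m+2$, then $f$ vanishes on the $|F|$ distinct hyperplanes $\Lambda_{F\setminus i}$ of $\Lambda_F$. Since $|F|>\deg f$, it vanishes on $\Lambda_F$.

Thus $f\in\mathfrak p_F$ for every facet $F$. The monomial $\prod_{i\in F}u_i$ annihilates $\mathfrak p_F$, hence $f$. It does not lie in $\mathfrak p_F$, because no $u_i$ with $i\in F$ vanishes identically on $\Lambda_F$. So the annihilator of $f$ is contained in no minimal prime. A Cohen–Macaulay ring has no other associated primes, hence $f=0$. ∎

*Proof of Theorem 1.* Combine Lemma 4 and Theorem 7, noting that $\dim S(P)\geqslant\rho(P)$. ∎

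*Proof of Theorem 3(1).* The upper bound theorem [14] states that $h_j\leqslant\binom{q-d-1+j^*}{j^*}$, where $j^*=\min(j,d-j)$, with equality for polars of cyclic polytopes. Let $\rho^*$ be the value of $\rho$ at these bounds. For fixed $n,m$, it has order $q^{\min(m-1,\lfloor d/2\rfloor)}$. Replacing $j^*$ by $j$ gives

$$\rho^*\leqslant[t^{m-1}]\,(1-t)^{-(q-d)-n}=\binom{q-2}{m-1}.$$

Perturbing the polar of a cyclic polytope into general position shows that $N^*\geqslant\rho^*/m$.

Now let $P$ be arbitrary. Linear independence of finitely many functions $\sigma_{P_x}$ and coordinate functions is witnessed by a nonzero determinant of their values. This determinant stays nonzero when $b$ is replaced by $b+\varepsilon\mathbf 1$ for small $\varepsilon>0$. The fibers involved are then bounded and strictly feasible, so they vary continuously with the data. The determinant therefore stays nonzero under a further perturbation into general position. Hence $\dim(S(P)+L)\leqslant\rho^*+m$, and Lemma 4 concludes. ∎

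The same perturbation argument shows that (1) holds without (G1).

## 4. A Gaussian cost is almost the worst cost

Let $m\geqslant3$ and $e:=m-1$. The parameter count of Lemma 4 does not apply to a single distribution. We apply it instead to the solid angles of the cones spanned by the rows.

Let $\Omega$ be the set of all $q\times m$ matrices in which any $e$ rows are independent. Its complement is algebraic of codimension two, so $\Omega$ is connected. For $|I|=e$, the normalized solid angle of $\operatorname{cone}(B_I)$ in its linear span is

$$
\gamma_I(B)=\frac{|w_I|}{(2\pi)^{e/2}}\int_{\mathbb R_+^I}\exp\big(-\tfrac12|B_I^\top s|^2\big)\,ds. \tag{2}
$$

The integral is analytic near every $B$ such that $B_I^\top s\neq0$ for all nonzero $s\geqslant0$. In particular, $\gamma:=(\gamma_I)_I$ is analytic on $\Omega$.

**Lemma 8 (Solid angles are algebraically independent).** *If a real polynomial $\Psi(B,g)$ satisfies $\Psi(B,\gamma(B))=0$ on a nonempty open subset of $\Omega$, then $\Psi=0$.*

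*Proof.* Call such a polynomial a *relation*. By analyticity, a relation holds on all of $\Omega$. Fix $I$. We show that the substitutions $g_I\mapsto-g_I$ and $g_I\mapsto1-g_I$ send relations to relations.

Choose $B^0$ whose rows in $I$ satisfy, up to scale, exactly one linear dependence $\sum_{i\in I}\alpha_iB^0_i=0$, with every $\alpha_i\neq0$. Take $B^0$ generic subject to this, so that every other set of $e$ rows is independent. The other angles are then analytic near $B^0$. We claim that, on $\Omega$ near $B^0$,

$$\gamma_I=a+|w_I|\,\psi,\qquad\psi\text{ analytic at }B^0,$$

where $a=0$ if the $\alpha_i$ have mixed signs and $a=\frac12$ if they are all positive. Both cases can be chosen because $e\geqslant2$.

The first case follows from (2). For the second, note that the $2^e$ cones generated by the vectors $\pm B_i$, $i\in I$, have angles summing to $1$. Two of these angles equal $\gamma_I$, and the others fall under the first case.

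Consider the lines $B^t=B^0+tY$. On such a line $w_I=t\,\tilde w(t)$, with $\tilde w$ polynomial. Since $B_I^0$ has rank $e-1$, we have $\tilde w(0)\neq0$ for $Y$ in a nonempty open set. The function $a+t|\tilde w(t)|\psi(B^t)$ is then analytic at $t=0$. It equals $\gamma_I(B^t)$ for small $t>0$, and $2a-\gamma_I(B^t)$ for small $t<0$.

Continue a relation analytically from $t>0$ to $t<0$. We find that it still holds with $\gamma_I$ replaced by $2a-\gamma_I$. As $Y$ and $t<0$ vary, the points $B^t$ fill an open set. Both substitutions therefore preserve relations.

Composing them shows that $g_I\mapsto g_I+1$ preserves relations, for every $I$. For each $B\in\Omega$, the polynomial $\Psi(B,\cdot)$ thus vanishes at every translate of $\gamma(B)$ by a nonnegative integer vector. It is therefore zero. ∎

*Proof of Theorem 2.* For a polytope $K$, the quantity $\sqrt{2\pi}\,\mathbb E[\sigma_K(\mathbf c)]$ is the first intrinsic volume of $K$. This is the sum over the edges of length times external angle [19]. If $x\in\pi(P)$ lies on no $H_J$, then $P_x$ is simple of dimension $m$, and

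$$
-\sqrt{2\pi}\,V(x)=\sum_I\gamma_I(B)\,|w_I|\,\omega_I(b-Ax).
$$

Fix data in general position, and put $\rho=\rho(P)$. By Theorem 7 and Lemma 5, there are such points $x_1,\dots,x_\rho$ with linearly independent vectors $\omega(b-Ax_l)$. These properties, and the value of $\rho$, persist for the data $D=(A,B,b)$ in a small open ball $\mathcal U$.

Let $N$ be the largest integer with $mN<\rho$. Let $\mathcal Z$ be the set of pairs $(D,g)$, with $D\in\mathcal U$, for which some $c_1,\dots,c_N\in\mathbb R^m$ satisfy

$$
\sum_Ig_I\,|w_I|\,\omega_I(b-Ax_l)=\sum_{k=1}^N\sigma_{P_{x_l}}(c_k),\qquad l=1,\dots,\rho. \tag{3}
$$

This set is semialgebraic. For fixed $D$, the left side of (3) is a surjective linear map of $g$, while the right side ranges over a set of dimension at most $mN<\rho$. So $\mathcal Z$ has empty interior, and some nonzero polynomial $\Psi(D,g)$ vanishes on it.

If $N(P,\mathbf c)\leqslant N$, then $(D,\gamma(B))\in\mathcal Z$. So $D$ is a zero of the analytic function $\Psi(D,\gamma(B))$. This function is not identically zero, by Lemma 8 applied to the coefficients of $\Psi$ as a polynomial in $(A,b)$. Its zero set is closed in $\mathcal U$ and has measure zero. Countably many such balls cover the data in general position. ∎

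**Remark.** The right side of (3) may be replaced by any semialgebraic expression with fewer than $\rho$ free parameters. For $m\geqslant3$ and almost every $P$, the Gaussian function $V$ is therefore not the value function of *any* linear program, with right-hand side affine in $x$, having fewer than $\rho(P)$ nonzero coefficients.

## 5. The upper bound is asymptotically sharp

We first explain why Theorem 3(2) excludes $m=2$. In the plane, every $\sigma_{K(z)}$ is linear between angularly consecutive rows. Any measure is thus matched by a measure on the rows, and consecutive atoms can then be merged in pairs. So $\lceil q/2\rceil$ scenarios suffice. In the running example of [9], three scenarios can replace the six maximal cones. We now show that no constant factor can be saved when $m\geqslant3$.

### 5.1 Reduction to arbitrary right-hand sides

For finitely supported $\mu$, let $N(B,\mu)$ be the least number of atoms of a positive measure matching $\mu$ on $S(B)$.

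**Lemma 9.** *Every matrix $B'$ close enough to $B$ satisfies $N(B',\mu)\geqslant N(B,\mu)$.*

*Proof.* Let $B^l\to B$, with associated polytopes $K^l(z)$. Suppose that $\sum_{k\leqslant N}\delta_{c^l_k}$ matches $\mu$ on $S(B^l)$. For $z>0$ we have $K^l(z)\to K(z)$. The polytopes $K^l(\mathbf 1)$ contain a fixed ball about the origin, so the $c_k^l$ are bounded.

A subsequential limit matches $\mu$ on $L$ and on every $\sigma_{K(z)}$ with $z>0$. By monotone limits this extends to $z\geqslant0$, and by translation to all of $S(B)$. Hence $N(B,\mu)\leqslant N$. ∎

**Lemma 10.** *Suppose that $B$ satisfies (G1), its rows positively span $\mathbb R^m$, and $n\geqslant2m-2$. Then there are $A,b$ such that $P$ is a polytope and $S(P)=S(B)$.*

*Proof.* Take $\alpha>0$ with $B^\top\alpha=0$. Let the rows of $A$ be the vertices of a cyclic polytope in $\mathbb R^n$, translated so that $A^\top\alpha=0$, and let $b=\mathbf 1$. Since $n\geqslant2(m-1)$, any $m-1$ vertices form a face. So for each set $I$ of $m-1$ rows, some point $(x,0)\in P$ has exactly $I$ as its tight set. The rows $A_I$ are independent, so $I$ remains a tight set under small perturbations.

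Perturb $A$, keeping $A^\top\alpha=0$, until $[A\;B]$ has rank $d$. Then $P$ is bounded. Next perturb $(A,b)$ into general position. The complex $\Delta$ contains every set of $m-1$ rows, so $R_{m-1}$ consists of all forms of degree $m-1$ on $\ker B^\top$. Theorem 7 and (1) give $S(P)+L=S(B)$.

It remains to arrange that $L\subset S(P)$. At a boundary point $x$ of $\pi(P)$, a supporting hyperplane yields a nonzero $\lambda\geqslant0$ in $\ker B^\top$ whose support is tight on all of $P_x$. By (G1), $P_x$ is a single point $y(x)$.

Choose linearly independent boundary points $x_1,\dots,x_m$. Choose a matrix $M$ such that the vectors $y(x_k)+Mx_k$ form a basis of $\mathbb R^m$. The shear $(x,y)\mapsto(x,y+Mx)$ preserves $B$ and $S(P)+L$, and afterwards $L\subset S(P)$. ∎

### 5.2 A cost distribution that cannot be compressed

**Lemma 11 (Hat functions).** *Suppose that a row $w$ of $B$ lies in the interior of the cone spanned by $m$ independent rows, with dual basis $\beta_1,\dots,\beta_m$. Then $S(B)$ contains*

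$$\tau(c):=\Big(\min_i\frac{\beta_i(c)}{\beta_i(w)}\Big)_+ .$$

*Proof.* Let $z$ be $0$ on these $m+1$ rows and $1$ on the others. The origin is a vertex of $K(z)$, and its normal cone is the given cone. Lower the entry of $w$ to $-\eta$, for small $\eta>0$. This cuts off only that vertex, and decreases the support function by $\eta\tau$. ∎

**Proposition 12.** *Let $e=m-1\geqslant2$ and fix $s\geqslant e$. For every $k\geqslant2$ there are a matrix $B$ with $sk+O(k^{1/e})$ positively spanning rows and a finitely supported $\mu$ such that $N(B,\mu)\geqslant\binom sek^e$.*

*Proof.* Identify $\mathbb R^e$ with the hyperplane $\{c_m=1\}$. All rows but one will be points of $\mathbb R^e$. The construction depends on $\varepsilon>0$, and $o(1)$ refers to $\varepsilon\to0$ with everything else fixed.

We build $\binom se$ small grids. Auxiliary rows confine the atoms of any matching measure near the grids. The main rows then force an atom near each grid point.

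*Main bundles.* Choose generic points $a_1,\dots,a_s$ and a generic vector $\xi$ in $\mathbb R^e$. For each $i$, take the cluster of rows

$$a_i+\varepsilon\,e\,k^i j\,\xi,\qquad 0\leqslant j<k .$$

For an $e$-subset $I\subset\{1,\dots,s\}$, let $p_I$ be the barycenter of the simplex $\operatorname{conv}(a_i:i\in I)$, which we call a *base*. By genericity, this base contains no other point $p_{I'}$.

Let $\ell_I$ be the linear form that vanishes on the direction of the base and has $\ell_I(\xi)=1$. Choose linear coordinates $(u_i)_{i\in I}$ on $\mathbb R^e$ in which $\ell_I(u)=\sum_{i\in I}k^iu_i$. In these coordinates let $Z_I:=\{0,\dots,k-1\}^I$. The form $\ell_I$ is injective on $Z_I$.

Near $p_I$ we use the variable $u=(c-p_I)/\varepsilon$. A point $\zeta\in Z_I$ selects one row from each cluster $i\in I$. We call the hyperplane through these rows a *wall*. It contains their barycenter $p_I+\varepsilon\ell_I(\zeta)\xi$. In the variable $u$, it therefore converges to $\{\ell_I(u)=\ell_I(\zeta)\}$.

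*Auxiliary bundles.* Let $\kappa:=\lceil(2k)^{1/e}\rceil$. For each $I$ and $i\in I$, choose another base: an $(e-1)$-simplex in $\{u_i=0\}$ with barycenter $p_I$, independent of $\varepsilon$ and containing no other $p_{I'}$.

Number its vertices $l=0,\dots,e-1$. Replace vertex $l$ by a cluster of $\kappa$ rows, obtained by translating it by $\varepsilon ej\kappa^l/2$ times the $i$-th coordinate vector, for $0\leqslant j<\kappa$. The resulting $\kappa^e$ walls converge to the hyperplanes

$$\{u_i=t\},\qquad t=0,\tfrac12,\dots,\tfrac{\kappa^e-1}2 .$$

These values include all multiples of $\frac12$ in $[0,k-1]$.

*Hinges.* On each side of each base, add two rows. The first is an apex, so close to $p_I$ that the simplex spanned by base and apex contains no other $p_{I'}$. The second is an interior point of this simplex.

Apply Lemma 11 to the rows of a wall, an apex and its interior point. At $p_I$, the barycentric coordinate of the apex tends to $0$, while the others have positive limits. On a neighborhood of $p_I$ independent of $\varepsilon$, the hat is therefore the positive part of an affine function vanishing on the wall. It is zero on fixed neighborhoods of the other $p_{I'}$.

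*Windows.* Choose $e$-simplices $U_I$, with $p_I$ in their interior, inside all these neighborhoods. Let $U_I'$ be the dilate of $U_I$ by the factor $2$ about $p_I$. Take the $U_I$ so small that the $U'_I$ are disjoint. Add $p_I$ and the vertices of $U_I$ and $U_I'$ as rows.

Let $\tau_I$ and $\tau'_I$ be the hats on $U_I$ and $U'_I$ with peak $p_I$. On $\mathbb R^e$ we have $\tau_I=(2\tau_I'-1)_+$. So

$$\chi_I:=2\tau_I'-\tau_I=\min(2\tau_I',1)$$

equals $1$ exactly on $U_I$.

Finally, add the vertices of a large simplex of $\mathbb R^e$ whose interior contains $0$ and all previous rows, and add the row $(0,\dots,0,-1)$. The rows now positively span $\mathbb R^m$, and there are $sk+O(k^{1/e})$ of them. The function $g:=\sigma_{K(\mathbf 1)}$ is the gauge of their convex hull. It is positive away from the origin and equals $1$ on the large simplex.

*Counting atoms.* Let $\mu$ put unit mass on each point $p_I+\varepsilon\zeta$ with $\zeta\in Z_I$. Let $\check\mu$ be a finitely supported measure matching $\mu$ on $S(B)$.

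The function $g-\sum_I\chi_I\in S(B)$ is nonnegative, and vanishes exactly on the cones over the windows. After dropping any atom at the origin and rescaling the others, $\check\mu$ is therefore supported on $\bigcup_IU_I$. Let $\check\mu_I$ be its restriction to $U_I$, in the variable $u$. Testing against $\chi_I$ shows that $\check\mu_I$ has mass $k^e$.

Let $\mathcal H$ be spanned by the constant $1$ and the functions $(\pm(\ell_I(u)-\ell_I(\zeta)))_+$ and $(\pm(u_i-t))_+$, for the limiting walls above. For each $f\in\mathcal H$, a combination of $\chi_I$ and rescaled hats vanishes on the other windows and differs from $f$ by $o(1)(1+|u|)$ on $U_I$. Hence, uniformly in $\check\mu$,

$$
\Big|\int f\,d\check\mu_I-\sum_{\zeta\in Z_I}f(\zeta)\Big|\leqslant o(1)\Big(1+\int|u|\,d\check\mu_I\Big). \tag{4}
$$

The $\ell^1$-distance to $Z_I$ is

$$\delta(u)=\sum_{i\in I}\operatorname{dist}(u_i,\{0,\dots,k-1\}),$$

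and it belongs to $\mathcal H$. Since $|u|\leqslant\delta(u)+O(1)$, inequality (4) gives $\int\delta\,d\check\mu_I=o(1)$. In particular, the right side of (4) is $o(1)$.

Fix $\zeta\in Z_I$. As $\ell_I$ is injective on $Z_I$, some piecewise affine function of $\ell_I$ gives $f_\zeta\in\mathcal H$ equal to $1$ at $\zeta$ and to $0$ on the rest of $Z_I$. By (4), $\int f_\zeta\,d\check\mu_I=1+o(1)$.

Assign each atom of $\check\mu_I$ to a nearest point of $Z_I$. If no atom were assigned to $\zeta$, we would have $|f_\zeta|\leqslant\operatorname{Lip}(f_\zeta)\,\delta$ at every atom, and the integral would be $o(1)$. So, for small $\varepsilon$, each window contains at least $k^e$ atoms. ∎

*Proof of Theorem 3(2).* Part (1) gives the upper bound. For the lower bound, fix $s$. For large $q$, apply Proposition 12 with $k=(1-o(1))q/s$, chosen so that there are at most $q$ rows. Add arbitrary rows to reach $q$. This can only enlarge $S(B)$, since the new constraints can be made redundant. Lemmas 9 and 10 give

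$$\liminf_{q\to\infty}\frac{N^*(n,m,q)}{q^e}\geqslant\frac1{s^e}\binom se .$$

The right side tends to $1/e!$ as $s\to\infty$. ∎

### 5.3 Conditional means need many more scenarios

**Proposition 13.** *Fix $m\geqslant3$ and $n\geqslant2m-2$. There are polytopes with $q$ constraints for which $\mathcal R$ has $\Omega(q^{(m-1)^2})$ maximal cones. If $\mathbf c$ has a positive density, every exact quantization by conditional means on a partition uses at least that many cells.*

*Proof.* In the construction above, keep one window and its $e$ auxiliary bundles, and let $\kappa$ be free. There are $O(\kappa)$ rows. For small $\varepsilon$, the walls cut out $(\kappa^e-1)^e$ boxes in the window, and each wall carries the kink of a hat function. This persists after a small perturbation achieving (G1).

Take $P$ from Lemma 10. The hats lie in $S(P)$, so they are linear on each cone of $\mathcal R$. No maximal cone can then meet the interiors of two boxes, which proves the first assertion.

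For the second, exactness forces equality in Jensen's inequality for every $\sigma_{P_x}$ on every cell. On each cell, $-\mathbf c$ therefore lies almost surely in a single cone of each normal fan, hence in a single cone of $\mathcal R$. Every maximal cone has positive probability. ∎

## 6. Extension to multistage problems with dependent costs

Consider a feasible problem with deterministic constraints $(x_{t-1},x_t)\in P_t$, where $P_t\subset\mathbb R^{n_{t-1}}\times\mathbb R^{n_t}$ is a polytope. The costs $\mathbf c_1,\dots,\mathbf c_T$ are integrable, with an arbitrary joint law. Write $c_{[t]}=(c_1,\dots,c_t)$ and fix regular conditional laws. Set $V_{T+1}=0$ and

$$
\begin{aligned}
Q_t(x,c_{[t]})&:=\min\{c_t^\top y+V_{t+1}(y,c_{[t]})\mid(x,y)\in P_t\},\\
V_t(x,c_{[t-1]})&:=\mathbb E\big[Q_t(x,\mathbf c_{[t]})\mid \mathbf c_{[t-1]}=c_{[t-1]}\big].
\end{aligned}
$$

We use the iterated chamber complexes of [9, 10], which depend only on the constraints. Start from $\mathcal P_{T+1}=\{\mathbb R^{n_T}\}$. Let $\mathcal K_t$ be the common refinement of the faces of $P_t$ with $\mathbb R^{n_{t-1}}\times\mathcal P_{t+1}$, and let $X_t$ be the projection of its support. The chamber of $x\in X_t$ is the intersection of the projected cells of $\mathcal K_t$ that contain $x$. These chambers form the complex $\mathcal P_t$.

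**Theorem 14 (Exact scenario trees).** *There is a finite tree of cost histories in which each node of depth $t-1$ has at most $|\mathcal K_t|+n_{t-1}+2$ children, and has the same cost-to-go function as in the original problem. If the costs are stagewise independent, the quantized costs can be chosen stagewise independent.*

*Proof.* Let $g$ be convex on the support of $\mathcal K_t$ and affine on its cells. Put $\bar g(x):=\min_yg(x,y)$. We claim that $\bar g$ is affine on the cells of $\mathcal P_t$, and lies in a space of dimension at most $|\mathcal K_t|+n_{t-1}+1$ that does not depend on $g$.

Both properties pass to pointwise limits, so we may add a small generic linear form in $y$ to $g$. Then $g$ is nonconstant along every nonzero intersection of $\ker\pi$ with the direction of a cell. If a minimizer $(x,y)$ lies in the relative interior of a cell $G$, it follows that $\pi$ is injective on $G$. The minimizers over $x$ thus form a finite convex set, which is a single point.

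On such a cell $G$, the function $g-\bar g\circ\pi$ is concave and nonnegative, and vanishes at a relative interior point. Hence it vanishes on $G$. These cells therefore project bijectively onto a subdivision of $X_t$, on whose cells $\bar g$ is affine. Every chamber lies in one of these projections, which proves the first property.

In the relative interior of $X_t$, the distributional Hessian of $\bar g$ is a sum over the walls of this subdivision. Each wall is the projection of a cell of $\mathcal K_t$. It contributes a scalar multiple of a distribution that depends only on that cell. The Hessian determines $\bar g$ up to an affine function, which proves the claim.

Call a history *good* if the remaining costs are conditionally integrable. The empty history is good, and so is almost every continuation of a good history. By backward induction, the claim applies to $g=c_t^\top y+V_{t+1}(y,c_{[t]})$ for every good history $c_{[t]}$.

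Fix a good node $c_{[t-1]}$. Since row rank equals column rank, the functions $c_t\mapsto Q_t(x,c_{[t]})$ for $x\in X_t$, together with the constant $1$, span a space of dimension at most $|\mathcal K_t|+n_{t-1}+2$. Richter's theorem gives at most that many good children, with probabilities that reproduce $V_t(\cdot,c_{[t-1]})$.

Build the tree forward in this way. Backward induction shows that its cost-to-go functions are the original ones. Under stagewise independence, the same children serve for all nodes of a given depth. ∎

## 7. The fiber polyhedron is a short Minkowski sum

Let $D_c:=\{\lambda\geqslant0\mid B^\top\lambda+c=0\}$. The fiber polyhedron $E=\int D_c\,\mathbb P(dc)$ of [9] is a weighted version of the fiber polytope of Billera and Sturmfels [2]. In [9] it is written as a Minkowski sum with one term per chamber.

**Corollary 15.** *If the rows of $B$ positively span $\mathbb R^m$, then $E=D_{c_1}+\dots+D_{c_N}$ for some $c_1,\dots,c_N$ with $N\leqslant\binom{q-2}{m-1}+m$. For fixed $m\geqslant3$, this bound is asymptotically sharp as $q\to\infty$.*

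*Proof.* By linear programming duality, $\sigma_{D_c}(-z)=-\sigma_{K(z)}(-c)$ if $K(z)\neq\emptyset$, and $\sigma_{D_c}(-z)=+\infty$ otherwise. Also $\sigma_E=\mathbb E[\sigma_{D_{\mathbf c}}]$. So $E=\sum_kD_{c_k}$ exactly when $\sum_k\delta_{-c_k}$ matches $\mu$ on $S(B)$. The bound follows from (1) and Richter's theorem. Sharpness follows from Proposition 12, as in the proof of Theorem 3(2). ∎

## 8. Conclusion and perspectives

For a polytope in general position, the $h$-vector determines the worst-case size of an exact quantization up to a factor of about $m$. For $m\geqslant3$ and almost every such polytope, it determines the size for a Gaussian cost to the same precision. These results concern the number of scenarios, not the time needed to find them. Three questions remain open here:

* Where does the Gaussian count lie between $\rho/m$ and $\rho+m$?
* What is the leading constant of $N^*(n,m,q)$ when $m\geqslant3$ and $n<2m-2$?
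* Is the branching in Theorem 14 of optimal order before the last stage?

## References

[1] K. Aomoto. Analytic structure of Schläfli function. *Nagoya Mathematical Journal*, 68, 1977.

[2] L. J. Billera and B. Sturmfels. Fiber polytopes. *Annals of Mathematics*, 135, 1992.

[3] C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.

[4] W. Dahmen and C. A. Micchelli. On the linear independence of multivariate B-splines II: complete configurations. *Mathematics of Computation*, 41, 1983.

[5] J. A. De Loera, S. Hoşten, F. Santos, and B. Sturmfels. The polytope of all triangulations of a point configuration. *Documenta Mathematica*, 1, 1996.

[6] P. J. di Dio and M. Kummer. The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. arXiv:1903.00598, 2019.

[7] P. J. di Dio and K. Schmüdgen. The multidimensional truncated moment problem: Carathéodory numbers. *Journal of Mathematical Analysis and Applications*, 461, 2018.

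[8] S. Fiorini, T. Rothvoß, and H. R. Tiwary. Extended formulations for polygons. *Discrete & Computational Geometry*, 48, 2012.

[9] M. Forcier, S. Gaubert, and V. Leclère. *Multistage stochastic linear problem and polyhedral geometry*. Talk slides, July 2, 2021.

[10] M. Forcier, S. Gaubert, and V. Leclère. Exact quantization of multistage stochastic linear problems. *SIAM Journal on Optimization*, 34(1):533–562, 2024.

[11] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159:557–569, 2016.

[12] R. Henrion and W. Römisch. Problem-based optimal scenario generation and reduction in stochastic programming. WIAS Preprint 2485, 2018.

[13] C. W. Lee. P.L.-spheres, convex polytopes, and stress. *Discrete & Computational Geometry*, 15, 1996.

[14] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.

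[15] P. McMullen. On simple polytopes. *Inventiones Mathematicae*, 113, 1993.

[16] S. Mehrotra and D. Papp. Generating moment matching scenarios using optimization techniques. *SIAM Journal on Optimization*, 23, 2013.

[17] B. S. Narum, J. Fairbrother, and S. W. Wallace. Problem-based scenario generation by decomposing output distributions. *European Journal of Operational Research*, 2024.

[18] H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der Deutschen Gesellschaft für Versicherungsmathematik*, 3, 1957.

[19] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

[20] R. P. Stanley. *Combinatorics and Commutative Algebra*. Second edition, Birkhäuser, 1996.

[21] V. A. Timorin. An analogue of the Hodge–Riemann relations for simple convex polytopes. *Russian Mathematical Surveys*, 54, 1999.
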